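# The Asymptotic Cost of an Unknown Model in Reinforcement Learning with Convex Deviation Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest asymptotic risk that a reinforcement learning agent can attain for its own total cost $Y_T$, learning included. The objective is $\min_v\{\beta(v)+\mathbb E\,\ell((Y_T-Tv)/\sqrt T)\}$, where $\beta$ is continuous and $\ell\ge0$ is any convex score of polynomial growth that vanishes exactly at zero. After normalization, this covers variance, asymmetric variance, their mean-risk utilities, median absolute deviation, and the excess of Expected Shortfall over the mean. The unknown model lies in a smooth, identifiable, finite-dimensional family with bounded costs and bounded transition densities. We assume a communication condition and that the agent can influence its average cost. No continuity in states or actions is needed. As $T\to\infty$, the minimax risk and the Bayes risk (for a positive continuous prior density) converge to explicit variational problems. In them the auxiliary variable becomes a function of the model, and its slope is charged in a Fisher information norm. The known-model risk is attainable if and only if one value of the auxiliary variable is optimal for all models in the limit. Convexity cannot be dropped: for $\ell(z)=|z|^q$ with $0<q<1$, the Bayes cost of learning vanishes. The main tool is an information inequality for the distribution function of the total cost of an arbitrary learner.

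**Keywords**: Risk-sensitive reinforcement learning, convex scoring function, auxiliary variable, minimax risk, Bayes risk, Fisher information

## 1 Introduction

Risk-sensitive reinforcement learning (RL) is motivated in large part by losses that an agent may suffer while it is still learning. Han, Liu and Yu (2025) formulate the goal as

$$\inf_\pi\inf_v h\big(\mathbb E[f(Y_T,v)],v\big),\qquad Y_T=\sum_{t=0}^{T-1}c(S_t,A_t,S_{t+1}),$$

where $f$ is a convex scoring function and the transition law is unknown. Their class includes objectives that are not monetary risk measures, such as variance and median absolute deviation (MAD). For fixed $v$, the inner problem is a dynamic program once the accumulated cost is added to the state, as in Bäuerle and Ott (2011).

The optimal $v$ depends on the unknown model. An agent that estimates $v$ and steers its cost toward the estimate passes the estimation error into $Y_T$, where the score charges for it. Existing guarantees for static risk measures do not include this charge. They bound the risk of each learned policy conditionally on the data that produced it; see Wang et al. (2023, 2024), Chen (2026) and Chávez and Li (2026). Mean-variance bandit criteria concern individual rewards rather than the total (Sani et al., 2012; Vakili et al., 2018), and Fan and Glynn (2021) study the far tail of the regret. We ask how small the risk of $Y_T$ itself can be.

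For the quadratic score, the Cramér–Rao inequality bounds the variance of a statistic from below by the slope of its mean. This method goes back to Hodges and Lehmann (1951); see also Low (1995). It gives no bound for MAD or Expected Shortfall (ES), because a variance can be carried by rare outliers. Derumigny and Schmidt-Hieber (2023) obtain a bias–absolute deviation bound for one Gaussian estimation problem. Local asymptotic minimax theory handles general losses (van der Vaart, 1998), also under adaptive sampling (Armstrong, 2022), but it needs a prescribed estimand. Here the centre $v$ is free and may oscillate or jump as the model varies. Moreover, the actions that determine the cost also determine the information. Under Assumptions 1–3 below, our contributions are as follows.

Firstly, we bound how fast $\mathbb P_\theta(Y_T\le Tv)$ can vary with the model $\theta$, for every learner and every threshold (Theorem 2). The bound involves only the information that can be collected at average cost $v$. It holds even if the learner's cost is never near $Tv$.

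Secondly, we convert this into a lower bound for every convex score and construct a learner that matches it. This gives the exact limits of the minimax and Bayes risks (Theorem 1).

Thirdly, we characterize when these limits equal the known-model risk (Corollary 1). For pure deviation objectives, we show that the same learners are nearly minimax for all convex scores. We also show that the Bayes cost of learning disappears for nonconvex power scores (Proposition 2).

Finally, we solve the minimax problem for deviations in closed form when the unknown dynamics are exogenous (Proposition 3).

Section 2 introduces the model and the scores, and Section 3 states the problem. Section 4 contains the results and the algorithm. Section 5 treats exogenous markets. All proofs are in Section 6.

## 2 Preliminaries

### 2.1 Markov Decision Process

The state space $\mathcal S$ and the action space $\mathcal A$ are standard Borel, with reference probability measures $\nu_{\mathcal S}$ and $\nu_{\mathcal A}$. The cost $c(s,a,s')$ is known, bounded and Borel. Transitions have Borel densities $p_\theta(s'|s,a)$ with respect to $\nu_{\mathcal S}$. The unknown parameter lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. The law of $S_0$ does not depend on $\theta$, and $Y_t$ is the cost accumulated before time $t$.

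The *reference policy* draws every action from $\nu_{\mathcal A}$, and its state kernel is $P_\theta$. Let $\bar c_\theta(s,a)$ be the expected one-step cost and $i_\theta(s,a)$ the Fisher information matrix of $p_\theta(\cdot|s,a)$. The letter $C$ denotes finite constants that may change from line to line.

**Assumption 1.**

1. We have $p_\theta\le C$. For some $k_0$, $\sum_{k=1}^{k_0}P_\theta^k(s,\cdot)\ge\nu_{\mathcal S}/C$ for all $s$ and $\theta$.
2. The set $\{p_\theta>0\}$ does not depend on $\theta$. On it, $\log p_\theta$ is $C^3$ in $\theta$, with uniformly bounded derivatives of orders one to three.
3. For $\theta\ne\theta'$, the densities differ on a set of positive $\nu_{\mathcal S}\otimes\nu_{\mathcal A}\otimes\nu_{\mathcal S}$-measure. The matrix $\int i_\theta\,d(\nu_{\mathcal S}\otimes\nu_{\mathcal A})$ is positive definite for every $\theta$.

No continuity in $(s,a,s')$ is assumed. The assumption holds for finite communicating models with a fixed support whenever $\theta\mapsto p_\theta$ is a smooth injective immersion. One example is the class of all tabular models whose transition probabilities are at least a fixed small positive number.

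Before time $0$, the agent may receive a free training set of $\lfloor\gamma T\rfloor$ independent transitions, whose state-action pairs are drawn from a fixed law $\nu_{\rm tr}$. Here $\gamma\ge0$, and $\gamma=0$ is purely online learning. Put $J_\theta=\gamma\int i_\theta\,d\nu_{\rm tr}$.

A *learner* $\pi$ is a randomized, history-dependent Borel policy. It may use $T$, the family of models and the training set, but not $\theta$. The expectation $\mathbb E_\theta$ is over all randomness, including the training set.

### 2.2 Risk Measures and Scoring Functions

Let $\Upsilon$ be a compact interval containing $[\inf c,\sup c]$ in its interior, and let $\beta:\mathbb R\to\mathbb R$ be continuous. We use the scoring function $f(y,v)=\ell((y-Tv)/\sqrt T)$ and the transform $h(x,v)=x+\beta(v)$. The risk of a learner is then

$$\rho_T(\pi,\theta)=\min_{v\in\Upsilon}\Big\{\beta(v)+\mathbb E_\theta\,\ell\Big(\frac{Y_T-Tv}{\sqrt T}\Big)\Big\}.\tag{1}$$

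**Assumption 2.** The function $\ell:\mathbb R\to[0,\infty)$ is convex, has polynomial growth, and vanishes exactly at $0$.

**Example 1.** For $\beta=0$, (1) is a deviation in the sense of Rockafellar and Uryasev (2013):

| $\ell(z)$ | $\rho_T$ |
|---|---|
| $z^2$ | $\mathrm{Var}(Y_T)/T$ |
| $\alpha z_+^2+(1-\alpha)z_-^2$ | asymmetric variance of $Y_T$, divided by $T$ |
| $\lvert z\rvert$ | $\mathrm{MAD}(Y_T)/\sqrt T$ |
| $\frac{\alpha}{1-\alpha}z_++z_-$ | $(\mathrm{ES}_\alpha(Y_T)-\mathbb EY_T)/\sqrt T$ |

For $\beta(v)=v$ and $\ell(z)=\lambda z^2$, we have $T\rho_T=\mathbb EY_T+\lambda\mathrm{Var}(Y_T)-1/(4\lambda)$ for large $T$. In general $|z|\le C(1+\ell(z))$. Hence $\beta(v)=v$ adds $\mathbb EY_T/T$ to the deviation, with an error of order $T^{-1/2}$ times one plus the deviation.

The scaling in (1) gives the average cost and its fluctuations comparable weight. ES itself, the entropic risk measure and entropic Value-at-Risk correspond to other scalings, and we do not treat them.

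Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define

$$G(\sigma)=\min_{b\in\mathbb R}\mathbb E\,\ell(\sigma Z-b)\quad(\sigma\ge0),\qquad G(\infty)=\infty .$$

The function $G$ is convex, continuous and strictly increasing, and $G(0)=0$.

## 3 Problem Formulation

Fix a continuous benchmark $r$ on $\Theta$ and a continuous, strictly positive prior density $w$. We study

$$\mathcal R_T=\inf_\pi\sup_{\theta\in\Theta}\{\rho_T(\pi,\theta)-r(\theta)\},\qquad \mathcal B_T=\inf_\pi\int_\Theta\rho_T(\pi,\theta)\,w(\theta)\,d\theta .$$

Let $\mathcal M(\theta)$ be the set of *occupation measures*. These are the probability measures $\mu$ on $\mathcal S\times\mathcal A$ whose state marginal $\mu_{\mathcal S}$ equals the law $\mu p_\theta$ of the next state. The *cost* of $\mu$ is $\int\bar c_\theta\,d\mu$, and its *information* is $J_\theta+\int i_\theta\,d\mu$. The *policy of* $\mu$ is the conditional law of the action given the state. The occupation measure of the reference policy is $\mu_\theta^0$.

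Let $\mathcal K(\theta)$ be the closure of the set of (cost, information) pairs. It is compact and convex. Its projection on the first coordinate is an interval $[g_-(\theta),g_+(\theta)]$, whose endpoints are the least and greatest average costs.

**Assumption 3.** We have $g_-(\theta)<g_+(\theta)$ for all $\theta\in\Theta$.

For $v\in[g_-(\theta),g_+(\theta)]$ and $\xi\in\mathbb R^d$, put

$$\Sigma(\theta,v,\xi)^2=\min_{I:\,(v,I)\in\mathcal K(\theta)}\xi^\top I^{-1}\xi .$$

For singular $I$, the quadratic form means $\sup_u\{2\xi\cdot u-u^\top Iu\}\in[0,\infty]$. Thus $\Sigma^2$ is the best asymptotic variance for estimating $\xi\cdot\theta$ while paying average cost $v$.

With a known model, the fluctuation term in (1) can be removed. The agent spends more when its cost is below target, an effect noted for variance by Mannor and Tsitsiklis (2011).

**Proposition 1 (Known model).** Under Assumptions 1–3, uniformly in $\theta$,

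$$\inf_\pi\rho_T(\pi,\theta)\to\beta_*(\theta):=\min\{\beta(v):g_-(\theta)\le v\le g_+(\theta)\}.$$

## 4 Methodology

Let $\mathcal C$ be the set of $C^2$ functions $m$ on $\Theta$ with $g_-\le m\le g_+$. We call them *targets*: $m(\theta)$ is the auxiliary variable at which the learner aims in model $\theta$. Put

$$H_m(\theta)=\beta(m(\theta))+G\big(\Sigma(\theta,m(\theta),\nabla m(\theta))\big).$$

**Theorem 1 (Unknown model).** Under Assumptions 1–3,

$$\lim_{T\to\infty}\mathcal R_T=\inf_{m\in\mathcal C}\,\sup_{\theta\in\Theta}\{H_m(\theta)-r(\theta)\},\qquad\lim_{T\to\infty}\mathcal B_T=\inf_{m\in\mathcal C}\int_\Theta H_m(\theta)\,w(\theta)\,d\theta .$$

The scalar outer problem of the known-model theory thus becomes a problem with two obstacles $g_\pm$ on the space of models. Its Bayes energy is quadratic in $\nabla m$ for the two variances. For MAD and the ES deviation it is a weighted total variation.

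**Corollary 1.** Let Assumptions 1–3 hold.

1. Take $r=\beta_*$. If a single $v$ minimizes $\beta$ over $[g_-(\theta),g_+(\theta)]$ for every $\theta$, then $\mathcal R_T\to0$ and $\mathcal B_T-\int\beta_*w\to0$. Otherwise both limits are strictly positive, for every finite $\gamma$.
2. Take $\beta=r=0$, and let $\sigma_*=\inf_{m\in\mathcal C}\sup_\theta\Sigma(\theta,m,\nabla m)$. Then $\mathcal R_T\to G(\sigma_*)$. For each $\eta>0$, one sequence of learners has worst-case risk at most $G(\sigma_*+\eta)+o(1)$ for every score satisfying Assumption 2.

For deviations, the cost of learning is therefore positive exactly when $\max g_->\min g_+$. For the mean-variance and mean-asymmetric-variance utilities, the regret in original units is linear in $T$ unless $g_-$ is constant.

The next result shows that, among power scores, the Bayes obstruction is specific to the convex ones.

**Proposition 2 (Nonconvex scores).** Let Assumptions 1 and 3 hold, and let $\ell(z)=|z|^q$ with $0<q<1$. Then $\mathcal B_T\to\int\beta_*w$.

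The proof of Theorem 1 has three parts.

### 4.1 Part 1: An Information Inequality for the Total Cost

For $\delta\ge0$, define

$$N_\delta(\theta,v,u)^2=\delta|u|^2+\max\{u^\top Iu:(v',I)\in\mathcal K(\theta),\ |v'-v|\le\delta\},$$

where an empty maximum is $0$. Given a learner, put $z(\theta,v)=\Phi^{-1}(\mathbb P_\theta(Y_T\le Tv))$.

**Theorem 2.** Let Assumption 1 hold, and fix $\delta,B>0$. There is $T_0$ such that, for all $T\ge T_0$, all learners and all $\theta,v,u$,

$$|u\cdot\nabla_\theta z(\theta,v)|\le\sqrt T\,N_\delta(\theta,v,u)\qquad\text{whenever }|z(\theta,v)|\le B.$$

For a Gaussian shift, a Lipschitz bound on $\Phi^{-1}$ of a probability is a form of the Neyman–Pearson lemma; see also Bakry and Ledoux (1996). The new point is the dependence on the threshold. The event $\{Y_T\le Tv\}$ is essentially decided once the total $Tv$ is out of reach. Until then, the trajectory can still be completed to one with average cost $v$, and this limits the information it contains.

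### 4.2 Part 2: From Distribution Functions to Convex Scores

Given a learner and a Borel map $v_T:\Theta\to\Upsilon$, let $X=(Y_T-Tv_T(\theta))/\sqrt T$. We spread the expected score over the thresholds between $v_T(\theta)$ and $Y_T/T$. With $\ell'$ the right derivative, define a nonnegative measure $\mathsf e_T$ on $\Theta\times\Upsilon$ by

$$\int k\,d\mathsf e_T=\int_\Theta\mathbb E_\theta\int_0^X\ell'(x)\,k\Big(\theta,v_T(\theta)+\frac{x}{\sqrt T}\Big)dx\,d\theta .$$

Its $\theta$-marginal has density $\mathbb E_\theta\ell(X)$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and suppose that the masses of $\mathsf e_T$ are bounded. Let $k\ge0$ be smooth with compact support in $\operatorname{int}\Theta\times\mathbb R$. Fix $\delta,\sigma>0$ and a vector $u$ with $N_\delta(\cdot,\cdot,u)\le1$ on that support. Then

$$\int k\,d\mathsf e_T\ge\big(G(\sigma)-D\sigma\big)\int k(\theta,v_T(\theta))\,d\theta+D\,\Big|\iint(u\cdot\nabla_\theta k)\,\mathbf 1_{\{v_T(\theta)\le v\}}\,dv\,d\theta\Big|-o(1),$$

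where $D\ge0$ is a subgradient of $G$ at $\sigma$ that depends only on $\ell$ and $\sigma$.

For scores of linear growth, $v_T$ may develop jumps at bounded Bayes risk. We therefore smooth the indicator $\mathbf 1_{\{v_T(\theta)\le v\}}$ and select one of its level sets as a target. Replacing a function by such an indicator is a familiar device in the calculus of variations (Alberti et al., 2003).

### 4.3 Part 3: Steering Toward an Estimated Auxiliary Variable

Put $\Sigma_\delta(\theta,v,\xi)^2=\sup_u\{2\xi\cdot u-N_\delta(\theta,v,u)^2\}$. For $\delta>0$, $\Sigma_\delta$ is the norm dual to $N_\delta$. If $v$ is within $\delta$ of $[g_-,g_+]$, Sion's (1958) minimax theorem gives

$$\Sigma_\delta(\theta,v,\xi)^2=\min\{\xi^\top(I+\delta\,\mathrm{Id})^{-1}\xi:(v',I)\in\mathcal K(\theta),\ |v'-v|\le\delta\}.\tag{2}$$

In particular, $\Sigma_\delta\le\Sigma_0=\Sigma$ for $v\in[g_-,g_+]$.

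**Lemma 2.** Under Assumptions 1 and 3, there are a polynomial $m^0$ with $g_-<m^0<g_+$ and a constant $C_0$ with the following property. Let $\delta>0$ and $\varepsilon=C_0\delta<1$. Let $m\in C^2(\Theta)$ stay within $\delta$ of $[g_-,g_+]$, and put $\tilde m=(1-\varepsilon)m+\varepsilon m^0$. For every $\theta$, some $\mu\in\mathcal M(\theta)$ with $\mu\ge(\varepsilon/C)\mu^0_\theta$ has cost $\tilde m(\theta)$ and information $I\succeq(\varepsilon/C)\mathrm{Id}$, and satisfies

$$\nabla\tilde m^\top I^{-1}\nabla\tilde m\le(1-\varepsilon)\Sigma_\delta(\theta,m,\nabla m)^2+C_0\varepsilon .$$

In particular, $\tilde m\in\mathcal C$.

Now fix $m\in\mathcal C$ and $\varepsilon\in(0,1)$. Let $2\eta_0>0$ be the least distance from $\tilde m$ to $g_\pm$. The following algorithm combines a pilot phase, as in Hahn et al. (2011), with Le Cam's one-step estimator and a final correction of the accumulated cost.

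**Algorithm 1.** Put $n_0=\lceil T^{2/3}\rceil$ and $n_1=\lceil T^{3/4}\rceil$.

1. *Pilot.* Follow the reference policy for $n_0$ periods, and average the statistic of Lemma 3(e) below. Among the points of a fixed finite $1/T$-net of $\Theta$, let $\hat\theta$ have the closest stationary mean.
2. *Main phase.* Take the occupation measure of Lemma 2 at $\hat\theta$, with information $\hat I$. Follow its policy until time $T-n_1$.
3. *Target.* Summing over the transitions of the training set and the main phase, set
$$\hat Y=T\tilde m(\hat\theta)+\nabla\tilde m(\hat\theta)^\top\hat I^{-1}\sum\nabla\log p_{\hat\theta}(s'|s,a).$$
4. *Steering.* Put $\hat v=(\hat Y-Y_{T-n_1})/n_1$. If $g_-(\hat\theta)+\eta_0\le\hat v\le g_+(\hat\theta)-\eta_0$, follow the policy with cost $\hat v$ given by Lemma 3(c) at $\hat\theta$. Otherwise follow the reference policy.

**Theorem 3.** Under Assumptions 1 and 3, there is a continuous $\sigma\ge0$ on $\Theta$ with $\sigma^2\le(1-\varepsilon)\Sigma(\theta,m,\nabla m)^2+C_0\varepsilon$ such that Algorithm 1 satisfies

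$$\limsup_{T\to\infty}\mathbb E_{\theta_T}\Psi\Big(\frac{Y_T-T\tilde m(\theta_T)}{\sqrt T}\Big)\le\mathbb E\,\Psi(\sigma(\theta)Z)$$

for every convex $\Psi$ of polynomial growth and every sequence $\theta_T\to\theta$.

## 5 Application: Exogenous Markets

Suppose that the state consists of a market factor and an inventory with finitely many values. The factor is a Markov chain with unknown law, unaffected by the agent. The inventory follows a known rule.

Under Assumption 1 the factor has a unique invariant law. Hence all occupation measures have the same information $I_\theta$, which is continuous and positive definite. Let $d_F(\theta,\theta')$ be the Fisher–Rao distance, that is, the infimum of $\int(\dot\theta_t^\top I_{\theta_t}\dot\theta_t)^{1/2}dt$ over paths in $\Theta$ joining $\theta$ and $\theta'$.

**Proposition 3.** Let Assumptions 1–3 hold in this model, with $\beta=r=0$. Then $\mathcal R_T\to G(\sigma_*)$, where

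$$\sigma_*=\sup_{\theta\ne\theta'}\frac{(g_-(\theta)-g_+(\theta'))_+}{d_F(\theta,\theta')}.$$

The minimax deviation is thus determined by pairs of models whose cost ranges are disjoint and which are hard to tell apart.

**Example 2.** In each period, a unit loss occurs independently with unknown probability $\theta\in[0.1,0.9]$. The agent may add an expense of $0.4$, such as a trading fee. Take $\gamma=0$. Then $g_-=\theta$, $g_+=\theta+0.4$ and $I_\theta=1/(\theta(1-\theta))$.

For a given gap $y=\theta-\theta'$, the least distance is $2\arcsin y$. The ratio $(y-0.4)/(2\arcsin y)$ increases on $[0.4,0.8]$, so $\sigma_*=0.2/\arcsin0.8\approx0.216$. The minimax values are asymptotic to

- $\sigma_*^2T\approx0.0465\,T$ for the variance;
- $\sigma_*\sqrt{2T/\pi}\approx0.172\sqrt T$ for MAD;
- $\sigma_*\sqrt T\,\varphi(\Phi^{-1}(\alpha))/(1-\alpha)$ for $\mathrm{ES}_\alpha-\mathbb E$.

With $\theta$ known, all three are of smaller order.

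For MAD and the uniform prior, Theorem 1 asks us to minimize $1.25\sqrt{2/\pi}\int\sqrt{\theta(1-\theta)}\,|m'|\,d\theta$. Every target crosses each level $v\in(0.5,0.9)$ at some $\theta\in[v-0.4,v]$. The cheapest crossing is at the endpoint farthest from $1/2$. All these crossings are realized by letting $m(\theta)$ be the point of $[\theta,\theta+0.4]$ nearest to $0.7$, and its two corners can be rounded at arbitrarily small cost. Hence

$$\lim\mathcal B_T=2.5\sqrt{2/\pi}\int_{0.1}^{0.3}\sqrt{\theta(1-\theta)}\,d\theta\approx0.157 .$$

## 6 Proofs

We begin with two auxiliary lemmas. The norm of a pair $(v,I)$ is the maximum of $|v|$ and the operator norm of $I$.

**Lemma 3.** Under Assumption 1, the following hold uniformly in the parameters.

(a) The set $\mathcal K(\theta)$ is Lipschitz in $\theta$ for the Hausdorff distance. In particular, $g_\pm$ are Lipschitz.

(b) Put $\Xi_k=(c(S_k,A_k,S_{k+1}),\,J_\theta+i_\theta(S_k,A_k))$. Every learner satisfies

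$$\mathbb E_\theta\max_{0\le t\le t'\le T}\operatorname{dist}\Big(\sum_{k=t}^{t'-1}\Xi_k,\ (t'-t)\mathcal K(\theta)\Big)\le CT^{3/4}.$$

(c) If $\eta>0$ and $g_-(\theta)+\eta\le v\le g_+(\theta)-\eta$, some $\mu\in\mathcal M(\theta)$ with $\mu\ge(\eta/C)\mu_\theta^0$ has cost $v$ and information at least $(\eta/C)\mathrm{Id}$.

(d) Let $\mu\in\mathcal M(\vartheta)$ with $\mu\ge\eta\mu_\vartheta^0$. A version of its policy, run for $n$ steps from any state in model $\theta$, satisfies, for $|\psi|\le1$ and $j\ge1$,

$$\Big\|\sum_{k<n}\psi(S_k,A_k,S_{k+1})-n\int\psi\,d(\mu\otimes p_\vartheta)\Big\|_{L^j}\le C_{j,\eta}\big(\sqrt n+n|\theta-\vartheta|\big).$$

(e) There is a bounded vector statistic $\psi(s,a,s')$ whose stationary mean $\bar\psi(\theta)=\int\psi\,d(\mu_\theta^0\otimes p_\theta)$ is Lipschitz and satisfies $|\bar\psi(\theta)-\bar\psi(\theta')|\ge|\theta-\theta'|/C$.

*Proof.* We use Doeblin's argument. If a kernel $P$ satisfies $\sum_{k=1}^{k_0}P^k\ge\eta\nu_{\mathcal S}$, then $\bar P=k_0^{-1}\sum_{k=1}^{k_0}P^k$ strictly contracts oscillations of functions and total variations of measures of mass zero. Also, $\mathrm{Id}-\bar P$ is $\mathrm{Id}-P$ times a polynomial in $P$. So $P$ has a unique invariant law, and $\mathrm{Id}-P$ has a bounded inverse on centred bounded functions and on measures of mass zero. The bound depends only on $k_0$ and $\eta$. In particular, the invariant law $\varpi_\theta$ of $P_\theta$ is at least $\nu_{\mathcal S}/C$ and is Lipschitz in $\theta$ in total variation.

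Next we show how to repair an approximate occupation measure. Let $\mu$ be a probability measure such that $b=\mu p_\theta-\mu_{\mathcal S}$ has a density bounded by $\eta$. Solve $\zeta(\mathrm{Id}-P_\theta)=b$ with $\|\zeta\|_{\rm TV}\le C\eta$. Then $\zeta=b+\zeta P_\theta$ has a density bounded by $C\eta$, so $\zeta+C'\eta\varpi_\theta\ge0$ for a suitable $C'$. After normalization, $\mu+(\zeta+C'\eta\varpi_\theta)\otimes\nu_{\mathcal A}$ belongs to $\mathcal M(\theta)$. Hence $\mu$ is within $C\eta$ of $\mathcal M(\theta)$ in total variation.

(a) Apply the repair to $\mu\in\mathcal M(\theta')$, with $\eta=C|\theta-\theta'|$. The functions $\bar c_\theta$, $i_\theta$ and $J_\theta$ are bounded and uniformly Lipschitz in $\theta$.

(b) Split time into blocks of length $n=\lceil\sqrt T\rceil$. Condition on the history at the start $t$ of a block, and let $\mu$ be the average law of $(S_k,A_k)$ over $t<k<t+n$. The measure $\mu p_\theta-\mu_{\mathcal S}$ telescopes and has a density bounded by $C/n$. By the repair, the conditional mean of the block sum is within $C$ of $n\mathcal K(\theta)$.

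The centred block sums are $O(\sqrt T)$ martingale differences of size $O(\sqrt T)$. By Doob's inequality, their maximal partial sum has mean $O(T^{3/4})$. Incomplete blocks contribute $O(\sqrt T)$, and convexity of $\mathcal K(\theta)$ finishes the proof.

(c) Fix two occupation measures with costs within $\eta/2$ of $g_-$ and $g_+$. Give weight $\eta/C$ to $\mu^0_\theta$, and split the remaining weight between these two so that the cost is $v$. The information bound follows from Assumption 1(3) and compactness. The resulting measure is affine in $v$, so its policy can be chosen Borel in $v$.

(d) Since $\mu_{\mathcal S}\le C\nu_{\mathcal S}$, the policy has a version that dominates $(\eta/C)\nu_{\mathcal A}$ in every state. Its kernel therefore satisfies Doeblin's condition. Let $\bar\psi=\int\psi\,d(\mu\otimes p_\vartheta)$, and let $V$ be the bounded solution of the Poisson equation in model $\vartheta$. The variables $\psi(S_k,A_k,S_{k+1})-\bar\psi+V(S_{k+1})-V(S_k)$ are bounded, and their conditional means in model $\theta$ are $O(|\theta-\vartheta|)$. Sum them and apply Azuma's inequality.

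(e) Every bounded statistic has a Lipschitz stationary mean. Fix $\theta_0$ and take $\psi=\nabla\log p_{\theta_0}$. As a function of $\theta$, its conditional mean given $(s,a)$ vanishes at $\theta_0$ and has Jacobian $i_{\theta_0}(s,a)$ there. For $\theta,\theta'$ within $\eta$ of $\theta_0$, it follows that

$$\bar\psi(\theta)-\bar\psi(\theta')=\Big(\int i_{\theta_0}\,d\mu^0_{\theta_0}\Big)(\theta-\theta')+O(\eta|\theta-\theta'|).$$

This gives the lower bound near $(\theta_0,\theta_0)$. For $\theta\ne\theta'$, the stationary laws of a transition differ, so some indicator gives the bound near $(\theta,\theta')$. Take a finite subcover of $\Theta\times\Theta$ and stack the statistics. ∎

By (a), for all $\delta\ge0$,

$$N_\delta(\theta',v',u)\le N_{\delta+C\eta}(\theta,v,u)\qquad\text{if }|\theta-\theta'|+|v-v'|\le\eta.\tag{3}$$

The next proof pads a martingale with Gaussian noise, as in Armstrong (2022).

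**Lemma 4.** For each $T$, let $R=T^{-1/2}\sum_k\xi_k$, where the $\xi_k$ are at most $CT$ martingale differences bounded by $C$. Put $V=T^{-1}\sum_k\mathbb E[\xi_k^2|\mathcal F_{k-1}]$. If $(V-\kappa^2)_+\to0$ in probability, then $\limsup\mathbb E\Psi(R)\le\mathbb E\Psi(\kappa Z)$ for every convex $\Psi$ of polynomial growth.

*Proof.* For fixed $t$, Taylor expansion gives

$$\mathbb E[e^{\mathrm it\xi_k/\sqrt T}|\mathcal F_{k-1}]\;e^{t^2\mathbb E[\xi_k^2|\mathcal F_{k-1}]/(2T)}=1+O(T^{-3/2}).$$

Since $V$ is bounded, telescoping yields $\mathbb Ee^{\mathrm itR+t^2V/2}\to1$. With $Z$ independent, the characteristic function of $R'=R+\sqrt{(\kappa^2-V)_+}\,Z$ therefore tends to $e^{-t^2\kappa^2/2}$. All moments of $R'$ are bounded by Azuma's inequality, so $\mathbb E\Psi(R')\to\mathbb E\Psi(\kappa Z)$. Jensen's inequality gives $\mathbb E\Psi(R)\le\mathbb E\Psi(R')$. ∎

**Proof of Theorem 2.** Suppose that the claim fails along $T\to\infty$, with learners, parameters $\theta$, thresholds $v$ and unit vectors $u$ depending on $T$. Pass to a subsequence along which $z(\theta,v)\to z_0$ and $N_\delta(\theta,v,u)\to N$. Put $\kappa^2=N^2-\delta$ and $E=\{Y_T\le Tv\}$.

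Let $R_t$ be $T^{-1/2}$ times the sum of $u\cdot\nabla\log p_\theta$ over the training set and the transitions before time $t$. This is a martingale with $\mathbb E_\theta R_T^2\le C$. The learner does not depend on the true parameter, so

$$u\cdot\nabla_\theta\mathbb P_\theta(E)=\sqrt T\,\mathbb E_\theta[R_T\mathbf 1_E].\tag{4}$$

Let $\tau$ be the first $t$ at which the interval $Y_t+(T-t)[g_-(\theta),g_+(\theta)]$ is farther than $\delta T/2$ from $Tv$. Put $\tau=T$ if there is no such time. The event

$$E'=\{Y_\tau+(T-\tau)g_-(\theta)\le Tv\}$$

is determined at time $\tau$. Let $\Omega_T$ be the event that the maximum in Lemma 3(b) is at most $T^{7/8}$, so that $\mathbb P_\theta(\Omega_T)\to1$.

On $\Omega_T$, the total $Y_T$ is within $T^{7/8}$ of the interval at time $\tau$. Thus $E$ and $E'$ agree on $\Omega_T$ for large $T$. By the Cauchy–Schwarz inequality and optional stopping,

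$$\mathbb E_\theta[R_T\mathbf 1_E]=\mathbb E_\theta[R_\tau\mathbf 1_{E'}]+o(1),\qquad\mathbb P_\theta(E')\to\Phi(z_0)\in(0,1).$$

The event $\{\tau=0\}$ is deterministic and would make $E'$ trivial. So $\tau\ge1$ for large $T$, and the interval at time $\tau$ is within $\delta T/2+C$ of $Tv$.

We now bound the information collected before $\tau$. On $\Omega_T$, we have $\sum_{k<\tau}\Xi_k=\tau(v_1,I_1)+o(T)$ for some $(v_1,I_1)\in\mathcal K(\theta)$. Choose $(v_2,I_2)\in\mathcal K(\theta)$ with $|Y_\tau+(T-\tau)v_2-Tv|\le\delta T/2+C$. Then

$$(v',I')=\frac\tau T(v_1,I_1)+\frac{T-\tau}T(v_2,I_2)$$

belongs to $\mathcal K(\theta)$, and $|v'-v|\le\delta$ for large $T$. Since $I_2\succeq J_\theta$, the predictable variation of $R_\tau$ is at most

$$u^\top\Big(J_\theta+\frac1T\sum_{k<\tau}i_\theta(S_k,A_k)\Big)u\le u^\top I'u+o(1)\le\kappa^2+o(1).$$

Apply Lemma 4 to the first term on the right of

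$$\pm R_\tau\mathbf 1_{E'}\le(\pm R_\tau+\kappa z_0)_+-\kappa z_0\mathbf 1_{E'}.$$

As $\mathbb E(Z+z_0)_+=\varphi(z_0)+z_0\Phi(z_0)$, we obtain $\limsup|\mathbb E_\theta[R_\tau\mathbf 1_{E'}]|\le\kappa\varphi(z_0)$. By (4), $\limsup|u\cdot\nabla_\theta z|/\sqrt T\le\kappa<N$, a contradiction. ∎

**Proof of Lemma 1.** Let $b$ attain the minimum defining $G(\sigma)$, and put $L(z)=\ell'(\sigma z-b)$. Then $L$ is nondecreasing, and $\mathbb EL(Z)=0$ because $Z$ has a density. Put $D=\mathbb E[ZL(Z)]\ge0$. Convexity of $\ell$ gives $\mathbb E\ell(\sigma'Z-b')\ge G(\sigma)+D(\sigma'-\sigma)$ for all $\sigma',b'$, so $D$ is a subgradient. The function

$$\Lambda(z)=\mathbb E[L(Z)\mathbf 1_{\{Z>z\}}]$$

is continuous and nonnegative, vanishes at $\pm\infty$, and has integral $D$.

Fix $\theta$, and realize the law of $X$ as a nondecreasing function of $Z$. Put $\tilde k(x)=k(\theta,v_T(\theta)+x/\sqrt T)$ and $X_0=\sigma Z-b$. The difference $\ell'(x)-L(Z)$ is nonpositive for $x<X_0$ and nonnegative for $x>X_0$. Hence

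$$\mathbb E\int_0^X(\ell'(x)-L(Z))\tilde k(x)\,dx\ge\mathbb E\int_0^{X_0}(\ell'(x)-L(Z))\tilde k(x)\,dx=\tilde k(0)\big(G(\sigma)-D\sigma\big)+O(T^{-1/2}).$$

The error is uniform in $\theta$, because $|\tilde k(x)-\tilde k(0)|\le C|x|/\sqrt T$ and $\ell'$ has polynomial growth.

For $v=v_T(\theta)+x/\sqrt T$, the events $\{X>x\}$ and $\{Z>z(\theta,v)\}$ agree almost surely. Using $\mathbb EL(Z)=0$, we get

$$\mathbb E\Big[L(Z)\int_0^X\tilde k\Big]=\mathbb E\Big[L(Z)\int_{-\infty}^X\tilde k\Big]=\sqrt T\int k(\theta,v)\Lambda(z(\theta,v))\,dv .$$

It remains to bound the integral of this term over $\theta$. Take a continuous $\Lambda_B$ supported in $[-B,B]$, with $0\le\Lambda_B\le\Lambda$ and integral $D_B$. Put $\chi(z)=\int_{-\infty}^z\Lambda_B$. The function $\chi\circ\Phi^{-1}$ is $C^1$ on $[0,1]$. For large $T$, Theorem 2 gives $|u\cdot\nabla_\theta\chi(z)|\le\sqrt T\Lambda(z)$ on the support of $k$. Integration by parts yields

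$$\sqrt T\iint k\,\Lambda(z)\ge\Big|\iint(u\cdot\nabla_\theta k)\,\chi(z)\Big|.$$

Finally,

$$\iint\big|\chi(z)-D_B\mathbf 1_{\{v_T\le v\}}\big|\le C_B\iint\big|\Phi(z)-\mathbf 1_{\{v_T\le v\}}\big|=\frac{C_B}{\sqrt T}\int\mathbb E_\theta|X|\,d\theta\to0,$$

since $|x|\le C(1+\ell(x))$. Combine these bounds and let $D_B\uparrow D$. ∎

**Proof of Lemma 2.** Choose $c_0>0$ and a polynomial $m^0$ with $g_-+2c_0\le m^0\le g_+-2c_0$. By Lemma 3(c), there is $c_1\in(0,c_0]$ such that each cost within $c_1$ of $m^0(\theta)$ is attained by an occupation measure that dominates $c_1\mu^0_\theta$ and has information at least $c_1\mathrm{Id}$. Put $C_0=\max\{4,\,2\max|\nabla m^0|^2\}/c_1$.

Fix $\theta$, and let $(v',I')$ attain (2) at $(\theta,m,\nabla m)$. Choose $\mu_1\in\mathcal M(\theta)$ whose pair $(v_1,I_1)$ is within $\delta$ of $(v',I')$. Then $|v_1-m|\le2\delta$, so

$$v_2=m^0+(1-\varepsilon)(m-v_1)/\varepsilon$$

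is within $c_1$ of $m^0$. Let $\mu_2$ be the corresponding measure from the first paragraph.

The measure $\mu=(1-\varepsilon)\mu_1+\varepsilon\mu_2$ has cost $\tilde m$ and dominates $\varepsilon c_1\mu^0_\theta$. Since $2\delta\le\varepsilon c_1/2$, its information satisfies

$$I\succeq(1-\varepsilon)(I'+\delta\,\mathrm{Id})+\varepsilon(c_1/2)\,\mathrm{Id}.$$

The map $(\xi,I)\mapsto\xi^\top I^{-1}\xi$ is jointly convex and decreasing in $I$, which gives the stated bound. ∎

We shall use Lemma 2 together with

$$\limsup_{\varepsilon\to0}\ \sup_{x\ge0}\Big\{G\Big(\sqrt{(1-\varepsilon)x^2+C_0\varepsilon}\Big)-G(x)\Big\}\le0.\tag{5}$$

Indeed, the difference is nonpositive for $x^2\ge C_0$, and $G$ is uniformly continuous on $[0,\sqrt{C_0}]$.

**Proof of Theorem 3.** We first define $\sigma$. Put $\delta=\varepsilon/C_0$ and $M=\delta^{-1/2}\max|\nabla m|$, so that $\Sigma_\delta(\theta,m,\nabla m)\le M$. By (3), when $|\theta-\theta'|$ is small enough,

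$$\Sigma_\delta(\theta,m(\theta),\nabla m(\theta))\le\Sigma(\theta',m(\theta'),\nabla m(\theta'))+\delta^{-1/2}|\nabla m(\theta)-\nabla m(\theta')|.$$

For large $K$, the Lipschitz function

$$\sigma_1(\theta)=\min\Big\{M,\ \inf_{\theta'}\big[\Sigma(\theta',m(\theta'),\nabla m(\theta'))+K|\theta-\theta'|\big]\Big\}$$

therefore lies between $\Sigma_\delta(\theta,m,\nabla m)$ and $\Sigma(\theta,m,\nabla m)$. Set $\sigma^2=(1-\varepsilon)\sigma_1^2+C_0\varepsilon$.

Write $W=O_*(a_T)$ if every $L^j$ norm of $W$, $j<\infty$, is $O(a_T)$ uniformly in $\theta$. Lemma 3(d,e) gives $\hat\theta-\theta=O_*(T^{-1/3})$. By Lemma 2, the vector $\omega=\hat I^{-1}\nabla\tilde m(\hat\theta)$ is bounded, and $\omega^\top\hat I\omega\le\sigma(\hat\theta)^2$.

Reveal the pilot first, then the independent training set, and then the main phase. Given the past and $(s,a)$, the summand $\omega\cdot\nabla\log p_{\hat\theta}$ has

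$$\text{mean }\ \omega^\top i_{\hat\theta}(s,a)(\theta-\hat\theta)+O(|\theta-\hat\theta|^2),\qquad\text{variance }\ \omega^\top i_{\hat\theta}(s,a)\,\omega+O(|\theta-\hat\theta|).$$

By Lemma 3(d) and independence of the training transitions, the matrices $i_{\hat\theta}(s,a)$ in Step 3 sum to $T\hat I+O_*(T^{3/4})$. The conditional means thus sum to $T\nabla\tilde m(\hat\theta)\cdot(\theta-\hat\theta)+O_*(T^{5/12})$. Taylor expansion of $\tilde m$ gives

$$\hat Y=T\tilde m(\theta)+\sqrt T\,R+O_*(T^{5/12}),$$

where $R$ is a martingale sum as in Lemma 4, with $V\le\sigma(\hat\theta)^2+O_*(T^{-1/4})$.

In particular, $\hat Y=T\tilde m(\hat\theta)+O_*(T^{2/3})$. Lemma 3(d) also gives $Y_{T-n_1}=(T-n_1)\tilde m(\hat\theta)+O_*(T^{2/3})$. Hence $\hat v=\tilde m(\hat\theta)+O_*(T^{-1/12})$, and the test in Step 4 fails with probability $O(T^{-j})$ for every $j$.

When the test succeeds, Lemma 3(d) shows that the last phase costs $n_1\hat v$ up to an error of order $\sqrt{n_1}+n_1|\hat\theta-\theta|$. In all cases $|Y_T-\hat Y|\le CT$. Therefore $Y_T=\hat Y+O_*(T^{5/12})$, and

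$$\frac{Y_T-T\tilde m(\theta)}{\sqrt T}=R+O_*(T^{-1/12}).$$

The local Lipschitz constant of $\Psi$ grows polynomially, so the last term is negligible. Apply Lemma 4 along $\theta_T\to\theta$, with $\kappa=\sigma(\theta)$. ∎

**Proof of Proposition 1.** Suppose that $v$ is at distance at least $\eta$ from $[g_-,g_+]$. By Lemma 3(b), $|Y_T/T-v|\ge\eta/2$ with probability tending to one, uniformly over learners and $\theta$. The expected score then tends to infinity. This proves the lower bound, and the argument also applies to $\ell(z)=|z|^q$.

For the upper bound, take $v\in[g_-+\eta,g_+-\eta]$. Follow the policy of Lemma 3(c) until time $T-n_1$. Then apply Step 4 with $\hat\theta=\theta$, $\hat Y=Tv$ and $\eta_0=\eta/2$. As above, $Y_T=Tv+O_*(T^{3/8})$, so the expected score tends to zero uniformly. Let $\eta\to0$. ∎

**Proof of Theorem 1.**

*Step 1: upper bounds.* Fix $m\in\mathcal C$ and run Algorithm 1. Along $\theta_T\to\theta$, use $v=\tilde m(\theta_T)+b/\sqrt T$ in (1), where $b$ attains $G(\sigma(\theta))$. By Theorem 3 and compactness,

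$$\limsup_T\ \sup_\theta\{\rho_T-\beta(\tilde m)-G(\sigma)\}\le0.$$

By (5), $\beta(\tilde m)+G(\sigma)\le H_m+o(1)$ uniformly as $\varepsilon\to0$. This proves both upper bounds. They are finite, since $H_{m^0}$ is bounded.

*Step 2: notation for the lower bounds.* Take nearly optimal learners along a subsequence that realizes the limit inferior. Let $v_T(\theta)$ be the smallest minimizer in (1). It is Borel, because the objective is jointly continuous. Adding a constant, we may assume $\beta\ge0$ on a neighbourhood of $\Upsilon$.

Fix a smooth probability density $k_1$ with compact support in $\operatorname{int}\Theta$. For small $\delta>0$, put

$$k_\theta(\theta')=\delta^{-d}k_1\big((\theta'-(1-\delta)\theta)/\delta\big).$$

For $\theta\in\Theta$, convexity shows that this density is supported in $\operatorname{int}\Theta$, within $C\delta$ of $\theta$. Also, $\nabla_\theta k_\theta=-(1-\delta)\nabla_{\theta'}k_\theta$.

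*Step 3: the minimax lower bound.* Let $\mathcal R=\liminf\mathcal R_T$. Along the subsequence, uniformly in $\theta$,

$$\mathbb E_\theta\ell(X)\le\mathcal R+r(\theta)-\beta(v_T(\theta))+o(1).\tag{6}$$

So for some $K$, the event $\{|Y_T-Tv_T(\theta)|\le K\sqrt T\}$ has $\mathbb P_\theta$-probability at least $3/4$ for every $\theta$. Identity (4) holds for every event, so probabilities are $C\sqrt T$-Lipschitz in $\theta$. The events belonging to $\theta$ and $\theta'$ therefore intersect when $|\theta-\theta'|\le1/(4C\sqrt T)$. Chaining along segments gives

$$|v_T(\theta)-v_T(\theta')|\le C|\theta-\theta'|+C/\sqrt T.$$

A further subsequence of $v_T$ converges uniformly to a Lipschitz function $m$. By Lemma 3(b), $g_-\le m\le g_+$.

Put $m_\delta(\theta)=\int k_\theta m$. This function is smooth and within $C\delta$ of $m$. Fix $\theta$, and apply Lemma 1 to $k_\theta(\theta')k_2(v')$. Here $k_2$ is smooth with values in $[0,1]$, is supported within $C\delta$ of $m(\theta)$, and equals $1$ on an open interval containing $m(\operatorname{supp}k_\theta)$.

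By (3), for a suitable $\delta'=C\delta$, every $u$ with $N_{\delta'}(\theta,m_\delta(\theta),u)\le1$ is allowed in the lemma. The two integrals on its right side tend to $1$ and to $-\int(u\cdot\nabla_{\theta'}k_\theta)\,m$. The latter has absolute value at least $|u\cdot\nabla m_\delta(\theta)|$. Taking $\sigma=|u\cdot\nabla m_\delta(\theta)|$, and noting that the case $\sigma=0$ is trivial, we find

$$G(|u\cdot\nabla m_\delta(\theta)|)\le\liminf_T\int k_\theta(\theta')\,\mathbb E_{\theta'}\ell(X)\,d\theta'.$$

Maximize over $u$ and use (6). Uniformly in $\theta$, as $\delta\to0$,

$$\beta(m_\delta)+G\big(\Sigma_{\delta'}(\theta,m_\delta,\nabla m_\delta)\big)\le\mathcal R+r+o(1).$$

Lemma 2 and (5) now give $\tilde m\in\mathcal C$ with $\sup(H_{\tilde m}-r)\le\mathcal R+o(1)$.

*Step 4: the Bayes lower bound.* Let $\mathcal B=\liminf\mathcal B_T$. Since $w$ is bounded below, the masses of $\mathsf e_T$ are bounded. Let $\mathsf n_T$ be the image of Lebesgue measure on $\Theta$ under $\theta\mapsto(\theta,v_T(\theta))$. Along a further subsequence, $\mathsf e_T\to\mathsf e$ and $\mathsf n_T\to\mathsf n$ weakly on $\Theta\times\Upsilon$, and

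$$\mathcal B=\int w(\theta)\beta(v)\,d\mathsf n+\int w(\theta)\,d\mathsf e .$$

The $\theta$-marginal of $\mathsf n$ is Lebesgue measure. Since $\int\mathbb E_\theta|Y_T/T-v_T|\,d\theta\to0$, Lemma 3(b) shows that $\mathsf n$ is carried by $\{g_-\le v\le g_+\}$.

Let $k_3$ be a smooth probability density supported in $[-\delta,\delta]$, and put $k_{\theta,v}(\theta',v')=k_\theta(\theta')k_3(v'-v)$. Define the smooth functions

$$F(\theta,v)=\int\Big(\int_{v'}^\infty k_{\theta,v}(\theta',y)\,dy\Big)\mathsf n(d\theta',dv'),\qquad\bar n=\int k_{\theta,v}\,d\mathsf n,\qquad\bar e=\int k_{\theta,v}\,d\mathsf e .$$

Then $\partial_vF=\bar n\ge0$. For a suitable $\delta'=C\delta$, we have $F=0$ when $v<g_-(\theta)-\delta'$, and $F=1$ when $v>g_+(\theta)+\delta'$. Lemma 1 and (3) give

$$\bar e\ge\bar n\big(G(\sigma)-D\sigma\big)+D\,|u\cdot\nabla_\theta F|\tag{7}$$

for every $\sigma>0$ and every $u$ with $N_{\delta'}(\theta,v,u)\le1$.

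For $\eta>0$, put $F_\eta=F+\eta(v-m^0(\theta))$, which is strictly increasing in $v$. Add to (7) the subgradient inequality

$$\eta\,G(|u\cdot\nabla m^0|)\ge\eta\big(G(\sigma)-D\sigma\big)+\eta D\,|u\cdot\nabla m^0|,$$

and choose $\sigma=|u\cdot\nabla_\theta F_\eta|/(\bar n+\eta)$. The case $\sigma=0$ is again trivial. By the triangle inequality, the terms containing $D$ have a nonnegative sum. Maximizing over $u$, and using $|u|^2\le1/\delta'$, we obtain

$$(\bar n+\eta)\,G\Big(\Sigma_{\delta'}\Big(\theta,v,\frac{\nabla_\theta F_\eta}{\bar n+\eta}\Big)\Big)\le\bar e+C_\delta\,\eta.\tag{8}$$

For $\alpha\in[0,1]$, let $m_\alpha(\theta)$ solve $F_\eta(\theta,m_\alpha(\theta))=\alpha$. By the implicit function theorem, $m_\alpha$ is smooth and $\nabla m_\alpha=-\nabla_\theta F_\eta/(\bar n+\eta)$. It lies in $[g_--\delta',g_++\delta']$, because $F_\eta<0$ below this interval and $F_\eta>1$ above it. Substituting $d\alpha=(\bar n+\eta)\,dv$ and using (8) gives

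$$\int_0^1\Big[\beta(m_\alpha)+G\big(\Sigma_{\delta'}(\theta,m_\alpha,\nabla m_\alpha)\big)\Big]d\alpha\le\int(\beta\bar n+\bar e)\,dv+C_\delta\,\eta .$$

Integrate against $w$. We have $\iint k_{\theta,v}(\theta',v')\,d\theta\,dv\le(1-\delta)^{-d}$, and $w$ and $\beta$ are uniformly continuous on the relevant compact sets. So the right side becomes at most $\mathcal B+o(1)+C_\delta\eta$, where $o(1)\to0$ as $\delta\to0$.

At least one $\alpha$ satisfies the same bound. Choose $\eta$ with $C_\delta\eta\le\delta$, and apply Lemma 2 and (5) to that $m_\alpha$. This gives $\tilde m\in\mathcal C$ with $\int H_{\tilde m}w\le\mathcal B+o(1)$. ∎

**Proof of Corollary 1.** Every target has $H_m\ge\beta_*$. A common minimizer $v$ is a constant target with $H_v=\beta_*$, so in that case both limits vanish.

Conversely, the minimax excess is at least the Bayes excess. Suppose that the latter is zero, and take a minimizing sequence $m_j\in\mathcal C$. Information matrices are bounded, so $\Sigma\ge|\nabla m_j|/C$. Jensen's inequality then gives $\int|\nabla m_j|\to0$. By the Poincaré inequality, a subsequence converges almost everywhere to a constant $v$. It satisfies $g_-\le v\le g_+$ and $\beta(v)=\beta_*$ almost everywhere, hence everywhere by continuity. This proves part 1.

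Part 2 follows from Theorems 1 and 3, because $G$ is continuous and increasing and Algorithm 1 does not use $\ell$. ∎

**Proof of Proposition 2.** The lower bound was shown in the proof of Proposition 1. For the upper bound, fix $\eta>0$ and cut $\Theta$ by a fine cubical grid. For each piece, choose a constant $v_j$ that, on a neighbourhood of the piece, stays a positive distance inside $[g_-,g_+]$ and satisfies $\beta(v_j)\le\beta_*+\eta$.

Glue these constants with a smooth partition of unity that varies only in layers of width $t$ around the faces. The resulting target $m$ stays a positive distance inside $[g_-,g_+]$, uniformly in small $t$. Its gradient is $O(1/t)$ and vanishes outside a set of measure $O(t)$. By Lemma 3(c), $\Sigma\le C|\nabla m|$. Hence

$$\int\big(\beta(m)+\Sigma^q\big)w\le\int\beta_*w+\eta+O(t^{1-q}).$$

Apply Theorem 3 with $\Psi(z)=|z|$, and use $\mathbb E|X|^q\le(\mathbb E|X|)^q$ and $\sigma^q\le\Sigma^q+(C_0\varepsilon)^{q/2}$. Let $\varepsilon$, $t$ and $\eta$ tend to zero in this order. ∎

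**Proof of Proposition 3.** Denote the supremum in the statement by $\bar\sigma$. It is finite, since $g_-$ is Lipschitz. By Corollary 1, it suffices to show that $\bar\sigma=\inf_{m\in\mathcal C}\sup_\theta\Sigma$, where now $\Sigma^2=\nabla m^\top I_\theta^{-1}\nabla m$.

For $m\in\mathcal C$, integration along paths gives

$$g_-(\theta)-g_+(\theta')\le m(\theta)-m(\theta')\le d_F(\theta,\theta')\sup\Sigma ,$$

so $\sup\Sigma\ge\bar\sigma$. Conversely, use McShane's (1934) formula

$$m(\theta')=\max_\theta\{g_-(\theta)-\bar\sigma\,d_F(\theta,\theta')\}.$$

This function lies between $g_-$ and $g_+$, and $\nabla m^\top I_\theta^{-1}\nabla m\le\bar\sigma^2$ almost everywhere. Its smoothing $\int k_\theta m$ is within $C\delta$ of $m$. By continuity of $I_\theta$, it satisfies the same gradient bound up to $o(1)$ as $\delta\to0$. Lemma 2 turns it into a target with $\sup\Sigma\le\bar\sigma+o(1)$. ∎
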